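# On Lumping of Symbolic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging the letters of an alphabet is a standard way to make symbolic data tractable. Pearson and Lladser showed that this operation, called lumping, gives an upper bound on the exchangeable weight of a source. We ask how loose the best such bound can be. Consider strings of length $d\ge2$ over $k$ letters, lumped into $q$ symbols, with $2\le q<k$. If $q\le d$, a source may have exchangeable weight zero although all its lumpings are exchangeable. If $q>d$, the fraction of the unexchangeable weight that the best lumping is guaranteed to retain is
$$\Big(\frac qk\Big)^{d}+\Big(\frac{q}{kd}\Big)^{d/2}+\frac{\sqrt{\log q}}{k^{(d-1)/2}},$$
up to a factor $C^d$, where $C$ is an absolute constant. The last term disappears when the lumping must be drawn without knowledge of the source. We also count the departures from exchangeability that no lumping can see. When $d\to\infty$ and $k/d^2\to\infty$, their share of the dimensions falls from nearly all to nearly none at $q\sim2\sqrt d$.

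## 1. Introduction

Biological sequences are often analyzed over a reduced alphabet: nucleotides become purines and pyrimidines, and amino acids are grouped by their chemistry. A model for strings of length $d$ over $k$ letters has $k^d-1$ free parameters, and passing to $q$ symbols leaves only $q^d-1$. The risk is that the reduction erases the feature under study.

The feature considered here is departure from exchangeability. Pearson and Lladser [11] measure it through the *exchangeable weight* $\lambda(P)$, the largest weight of an exchangeable component in a mixture representation of the source $P$. Its complement $1-\lambda(P)$, which we call the *unexchangeable weight*, is an instance of the mixture index of fit of Rudas, Clogg and Lindsay [12]. It is proved in [11, §3.1] that lumping can only increase $\lambda$. Each lumping therefore bounds $\lambda(P)$ by a quantity of lower dimension. In this paper we address the converse: *how much of the unexchangeable weight must survive in the best lumping?*

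To fix ideas, let $(X_1,X_2,X_3)$ be the first three letters of a uniformly random even permutation of ACGT. Swapping two coordinates turns a possible outcome into an impossible one, so the exchangeable weight is zero. Now merge any two letters. Transposing them changes the parity of the permutation but not the lumped string. The lumped string thus has the law it would have under a uniformly random permutation, and this law is exchangeable. Every lumping into at most three symbols reports weight one for a source whose weight is zero.

We show that such total failure is possible exactly when $q\le\min(d,k-1)$. For $q>d$ we determine the worst-case loss up to a factor $C^d$, and hence up to a constant for each fixed $d$. The three terms in the abstract correspond to three strategies: discarding letters, merging them at random, and sorting them by their effect on the source. The best of the three is always optimal to this accuracy. For pairs, for instance, the retained fraction has order $q/k+\sqrt{(\log q)/k}$ for all $3\le q\le k$.

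To our knowledge this question has not been studied, but it has close relatives. For a single coordinate, randomly merging $k$ letters into $q$ symbols retains a fraction of order $\sqrt{q/k}$ of a total variation distance; this is the domain compression of [1, 2]. The exponent $(d-1)/2$ goes back to the inequalities of Littlewood [8] and Bohnenblust and Hille [3], and to the work of Erdős and Spencer [5] on hypergraph imbalance. We borrow their device of randomizing all coordinates but one, as well as the use of random arrays as extremal examples. Those results do not give the dependence on $q$. They also concern norms, whereas the unexchangeable weight is one-sided and may differ from the $\ell_1$ norm by a factor of order $d!$. Our dimension count uses a link between tensors of low rank and decreasing subsequences that is familiar in quantum statistics [7, 10].

**Paper organization.** Section 2 defines the lumping ratios. Section 3 describes the unexchangeability that is invisible to lumping. Section 4 determines the ratios when $q>d$. Section 5 specializes the results to the DNA alphabet.

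## 2. Lumping ratios

**Throughout, $\mathcal X=\{0,\dots,k-1\}$, $d\ge2$, and $2\le q\le k$.** Logarithms are natural, and $(n)_d:=n(n-1)\cdots(n-d+1)$. We often use that $(n)_d\ge(n/e)^d$ for $n\ge d$.

The *class* $[x]$ of a string $x\in\mathcal X^d$ is the set of its rearrangements. Its *support* is the set of its letters, and $x$ is *injective* if it has $d$ distinct letters. An *array* is a function $A:\mathcal X^d\to\mathbb R$, and a *source* is an array that is a probability distribution. An array is *symmetric* if it is constant on each class, and *centered* if it sums to zero on each class. Every array is the sum of a symmetric and a centered one. Define
$$\delta(A):=\sum_{x}\Big(A(x)-\min_{x'\in[x]}A(x')\Big).$$
By [11, §3], $\lambda(P)=\sum_x\min_{x'\in[x]}P(x')$ for every source $P$. Hence $\delta(P)=1-\lambda(P)$.

A *lumping* is a map $r$ from $\mathcal X$ to a set of $q$ symbols, not necessarily onto. It acts on strings coordinatewise, and on arrays by
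$$A_r(y):=\sum_{x:\,r(x)=y}A(x).$$
More generally, a *noisy lumping* is a $k\times q$ stochastic matrix $W$, which acts by $A_W(y):=\sum_xA(x)\prod_jW(x_j,y_j)$.

**Definition 2.1.** The *lumping ratio* and the *oblivious lumping ratio* are
$$\rho:=\inf_P\,\max_r\frac{1-\lambda(P_r)}{1-\lambda(P)},\qquad \rho_0:=\sup_{\nu}\,\inf_P\frac{\mathbb E_{r\sim\nu}[1-\lambda(P_r)]}{1-\lambda(P)},$$
where $P$ ranges over the sources that are not exchangeable, and $\nu$ over the probability distributions on lumpings.

We have $0\le\rho_0\le\rho\le1$, with $\rho_0=1$ when $q=k$. If $\Lambda(P):=\min_r\lambda(P_r)$ is the best lumping bound and $\rho>0$, then $\rho$ is the largest constant such that
$$1-\frac{1-\Lambda(P)}{\rho}\le\lambda(P)\le\Lambda(P)\qquad\text{for all }P.$$

**Lemma 2.2.** *Let $A$ be an array and $W$ a noisy lumping.*

1. *The function $\delta$ is convex and positively homogeneous. Adding a symmetric array to $A$ changes neither $\delta(A)$ nor $\delta(A_W)$.*
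2. *If $A$ is centered then so is $A_W$. Moreover, with $z$ ranging over the classes and $A^-:=\max(-A,0)$,*
$$\delta(A)=\sum_z|z|\max_{x\in z}A^-(x)\ge\frac12\sum_x|A(x)|.$$
3. *If $A$ is not symmetric, then $R(x):=(A(x)-\min_{[x]}A)/\delta(A)$ is a source with $\lambda(R)=0$. It differs from $A/\delta(A)$ by a symmetric array.*
4. *If $A$ vanishes off the injective strings, then $A_W=\mathbb EA_r$, where the values $r(a)$ are independent with laws $W(a,\cdot)$.*

*Proof.* A minimum of linear functions is concave and positively homogeneous, and $A\mapsto A_W$ commutes with permutations of the coordinates. This gives (1) and the first claim in (2). If $A$ is centered, then $\sum_xA(x)=0$ and its minimum on each class is nonpositive. This gives the identity in (2), whose right side is at least $\sum_xA^-(x)=\frac12\sum_x|A(x)|$. In (3), $R$ is nonnegative, sums to one, and has a zero in every class. For (4), note that $\mathbb P(r(x)=y)=\prod_jW(x_j,y_j)$ when $x$ is injective. ∎

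In particular, $1-\rho$ is the supremum of $\Lambda(P)$ over the sources of exchangeable weight zero.

## 3. Invisible unexchangeability

Besides lumping, [11, §3.1] bounds $\lambda(P)$ by the weights of the marginals of $P$. Both bounds may fail at once.

**Theorem 3.1.** *If $q\le\min(d,k-1)$, there is a source of exchangeable weight zero whose proper marginals and noisy lumpings are all exchangeable. In particular, $\rho=0$.*

*Proof.* Let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^{\mathcal X}$, put $v_j:=e_j-e_0$, and define
$$A:=\sum_{\sigma}\operatorname{sgn}(\sigma)\,v_{\sigma(1)}\otimes\cdots\otimes v_{\sigma(q)}\otimes v_1^{\otimes(d-q)},$$
where $\sigma$ ranges over the permutations of $\{1,\dots,q\}$. This array is nonzero because $v_1,\dots,v_q$ are linearly independent. It changes sign when its first two coordinates are swapped, so it is not symmetric. Summing over any one coordinate gives zero.

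A noisy lumping sends $v_1,\dots,v_q$ into the space of zero-sum vectors of $\mathbb R^q$, which has dimension $q-1$. Their images are linearly dependent, so $A_W=0$. The source given by Lemma 2.2(3) has the required properties. ∎

We next measure the extent of this phenomenon. Let $\mathcal B$ be the space of centered arrays with $A_r=0$ for every lumping $r$, and let $\mathcal B^*\subset\mathcal B$ be its analogue for noisy lumpings. All lumpings of a source are exchangeable if and only if its centered part lies in $\mathcal B$.

**Theorem 3.2.** *Let $b$ be the number of strings in $\mathcal X^d$ that contain a strictly decreasing subsequence of $q$ nonzero letters. Let $b'$ be the number of non-injective strings with at least $q$ distinct letters. Then*
$$\dim\mathcal B^*=b,\qquad b\le\dim\mathcal B\le b+b'.$$

The proof uses the following classical facts [6, 13]. For a real vector space $V$ of dimension $n$, there is a decomposition $V^{\otimes j}=\bigoplus_\mu S_\mu(V)\otimes M_\mu$ over the partitions $\mu$ of $j$, which is natural in $V$. The space $S_\mu(V)$ is zero if $\mu$ has more than $n$ rows, and is otherwise an irreducible representation of $GL(V)$. The dimension of the summand indexed by $\mu$ is the number of words in $\{1,\dots,n\}^j$ with Robinson–Schensted–Knuth shape $\mu$. The number of rows of this shape is the length of the longest strictly decreasing subsequence of the word.

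*Proof.* We have $A_W=0$ if and only if $A$ is orthogonal to $U^{\otimes d}$, where $U\subset\mathbb R^{\mathcal X}$ is the column space of $W$. This space contains the constant vector $\mathbf 1$ and has dimension at most $q$. Every such space occurs: if $U$ is spanned by $\mathbf 1,f_1,\dots,f_{q-1}$, take $\mathbf 1/q+\varepsilon f_i$, with $\varepsilon>0$ small, as the first $q-1$ columns.

Let $\mathcal V$ be the sum of all these spaces $U^{\otimes d}$. Since $q\ge2$, it contains every $f^{\otimes d}$, and hence every symmetric array. Arrays orthogonal to $\mathcal V$ are therefore centered, so $\mathcal B^*=\mathcal V^\perp$.

Write $\mathbb R^{\mathcal X}=\mathbb R\mathbf 1\oplus V$ with $\dim V=k-1$. Then $U=\mathbb R\mathbf 1\oplus U'$, where $U'\subset V$ is any subspace of dimension at most $q-1$. Expanding the tensor power gives
$$\mathcal V=\bigoplus_{J\subset\{1,\dots,d\}}\mathbf 1^{\otimes J^c}\otimes\sum_{U'}(U')^{\otimes J}.$$
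The space $\sum_{U'}S_\mu(U')$ is invariant under $GL(V)$. It thus equals $S_\mu(V)$ if $\mu$ has at most $q-1$ rows, and is zero otherwise. Consequently, the dimension of the summand indexed by $J$ is the number of words in $\{1,\dots,k-1\}^J$ with no strictly decreasing subsequence of length $q$. Regarding $J$ as the set of nonzero positions of a string, we obtain $\dim\mathcal V=k^d-b$.

Now let $A\in\mathcal B$. If $x$ has at most $q-1$ distinct letters, the lumping that keeps these letters apart and merges all others shows that $A(x)=0$. The arrays in $\mathcal B$ that also vanish at the remaining $b'$ non-injective strings form a subspace of codimension at most $b'$. By Lemma 2.2(4), this subspace lies in $\mathcal B^*$. ∎

**Corollary 3.3.** *If $L_d$ is the length of the longest decreasing subsequence of a uniformly random permutation of $d$ elements, then*
$$\big|k^{-d}\dim\mathcal B-\mathbb P(L_d\ge q)\big|\le d^2/k.$$

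*Proof.* A uniformly random string has distinct nonzero letters except with probability at most $\binom{d+1}2/k$. Given this event, the relative order of its letters is uniform. Hence $|k^{-d}b-\mathbb P(L_d\ge q)|\le\binom{d+1}2/k$. Finally, $k^{-d}b'\le\binom d2/k$. ∎

It is known that $L_d/\sqrt d\to2$ in probability [9, 14]. Fix $\varepsilon>0$, and let $d\to\infty$ and $k/d^2\to\infty$. Then $k^{-d}\dim\mathcal B$ tends to one if $q\le(2-\varepsilon)\sqrt d$, and to zero if $q\ge(2+\varepsilon)\sqrt d$. Over a large alphabet, about $2\sqrt d$ symbols reveal almost all directions of unexchangeability, while $d+1$ are needed to reveal them all.

## 4. Bounds on lumping ratios

**In this section, $d<q\le k$. We write $f\lesssim g$ if $f\le C^dg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.** This notation absorbs fixed powers of $d$, and $d!\asymp d^d$. Define
$$\alpha:=\Big(\frac qk\Big)^d,\qquad\beta:=\Big(\frac q{kd}\Big)^{d/2},\qquad\gamma:=\frac{\sqrt{\log q}}{k^{(d-1)/2}}.$$

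**Theorem 4.1.** *For all $2\le d<q\le k$,*
$$\rho\asymp\alpha+\beta+\gamma,\qquad\rho_0\asymp\alpha+\beta.$$
*Both statements remain true if noisy lumpings are admitted in Definition 2.1.*

To this accuracy, $\alpha$ dominates when $k\le qd$. For larger $k$, the term $\beta$ dominates until $k\log q$ reaches $(q/d)^d$, and $\gamma$ dominates afterwards. The proof is given in Section 4.2, after several lemmas.

### 4.1. Three ways to lump

The first strategy discards letters.

**Lemma 4.2.** $\rho_0\ge(q-1)_d/(k)_d\gtrsim\alpha$.

*Proof.* Choose a uniformly random set $K$ of $q-1$ letters. Let $r$ fix these letters and send all others to one further symbol. Then $P_r=P$ on $K^d$, so
$$\delta(P_r)\ge\sum_{x\in K^d}\Big(P(x)-\min_{[x]}P\Big).$$
Each string lies in $K^d$ with probability at least $(q-1)_d/(k)_d$. ∎

**For the next three lemmas, $A$ is a centered array.** For $1\le m\le d$, let $\delta_m$ be the contribution to $\delta(A)$ of the classes whose support has size $m$. Let $S_m$ contain one minimizer of $A$ from each of these classes. Since classes have at most $d!$ elements,
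$$\sum_{m=1}^d\delta_m=\delta(A),\qquad\sum_{x\in S_m}|A(x)|\ge\frac{\delta_m}{d!}.\tag{4.1}$$

Bonami's inequality [4] states that $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$ for every polynomial $Z$ of degree at most $d$ in independent uniform signs. By Hölder's inequality, it implies
$$\mathbb E|Z|\ge3^{-d}(\mathbb EZ^2)^{1/2}.\tag{4.2}$$
For a set $F$ of strings, write $\|A\|_F:=(\sum_{x\in F}A(x)^2)^{1/2}$.

**Lemma 4.3.** *Let $\mathcal F$ be a random family of disjoint sets of strings. Suppose that each $x\in S_m$ is covered by $\mathcal F$ with probability at least $p$. Suppose also that, given this event, the set covering $x$ contains on average at most $N$ members of $S_m$. Then*
$$\mathbb E\sum_{F\in\mathcal F}\|A\|_F\ge\frac{p}{\sqrt N}\cdot\frac{\delta_m}{d!}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\|A\|_F\ge\sum_{x\in F\cap S_m}|A(x)|\,|F\cap S_m|^{-1/2}$. Sum over $F$, apply Jensen's inequality to the term of each $x$, and use (4.1). ∎

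The second strategy merges letters at random. It also discards some of them, in order to separate strings whose supports have different sizes.

**Lemma 4.4.** *If $k\ge qd$, there is a random lumping $r$, whose law does not depend on $A$ or $m$, such that*
$$\mathbb E\,\delta(A_r)\gtrsim\Big(\frac{qd}{k}\Big)^{m/2}\frac{\delta_m}{d!}\qquad\text{for }1\le m\le d.$$

*Proof.* Independently, give each letter $a$ a uniform label $h(a)\in\{1,\dots,q-1\}$ and a uniform sign $\epsilon_a$, and choose $(u,v)$ uniformly from $\{0,1/d,\dots,1\}^2$. Put $f_a:=u$ if $\epsilon_a=1$, and $f_a:=v$ otherwise. Given these choices, independently set $r(a)=h(a)$ with probability $f_a$, and $r(a)=0$ otherwise.

For $y\in\{1,\dots,q-1\}^d$,
$$\mathbb E\big[A_r(y)\mid h,\epsilon,u,v\big]=\sum_{x:\,h(x)=y}A(x)\prod_{a\in\operatorname{supp}x}f_a=:g_y(u,v).$$
This is a polynomial in $(u,v)$ of degree at most $d$. Its homogeneous part of degree $m$, evaluated at $(1,-1)$, is
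$$Z_y:=\sum_{x\in F_y}A(x)\prod_{a\in\operatorname{supp}x}\epsilon_a,\qquad F_y:=\{x:h(x)=y,\ |\operatorname{supp}x|=m\}.$$
In particular, $|Z_y|$ is at most the sum of the absolute values of the coefficients of $g_y$. For the Lagrange polynomial $\prod_{0\le j\le d,\,j\ne i}(du-j)/(i-j)$, the corresponding sum is at most $(2d)^d/(i!(d-i)!)\le(4e)^d$. Interpolating in both variables gives
$$|Z_y|\le(4e)^{2d}\sum_{i,j=0}^d|g_y(i/d,j/d)|.$$
Therefore $\mathbb E|Z_y|\lesssim\mathbb E|A_r(y)|$.

Let $\mathcal F$ consist of the sets $F_y$ for which $y$ has exactly $m$ distinct symbols. If $x$ lies in such a set, then $h$ is injective on its support, so $x$ is determined by $y$ and its support. The monomials in $Z_y$ are thus distinct, and $\mathbb E[Z_y^2\mid h]=\|A\|_{F_y}^2$. Lemma 2.2(2) and (4.2) now yield
$$\mathbb E\,\delta(A_r)\gtrsim\mathbb E\sum_{F\in\mathcal F}\|A\|_F.$$

A string $x\in S_m$ is covered when $h$ is injective on its support, which has probability at least $e^{-d}$. Condition on the labels of this support. At most $2^d\binom mj\binom kj$ members of $S_m$ have exactly $j$ letters outside it, because each support is shared by at most $2^d$ classes. Each of these members lies in $F_{h(x)}$ with probability at most $(q-1)^{-j}$. Using $d^j/j!\le e^d$ and $k\ge qd$, we find that the expected number of members of $S_m$ in $F_{h(x)}$ is at most
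$$2^d\sum_{j=0}^m\binom mj\frac{(2k/q)^j}{j!}\le(8e)^d\Big(\frac k{qd}\Big)^m.$$
Lemma 4.3 completes the proof. ∎

The third strategy sorts letters according to the signs of certain partial sums of $A$. Here we use the identity in Lemma 2.2(2), since the $\ell_1$ bound would lose a factor $d!$.

**Lemma 4.5.** *If $k\ge qd$, then $\max_r\delta(A_r)\gtrsim\gamma\,\delta_d$.*

*Proof.* Let $t$ be the largest integer with $2^t+t+d-2\le q$. Then $1\le t\le q$. By maximality, $q\le d\,2^{t+2}$, so $\log q\lesssim t$.

Independently, give each letter a uniform group in $\{1,\dots,d\}$, a uniform index in $\{1,\dots,t\}$, and a uniform sign $\epsilon_a$. Let $G_j$ be the $j$th group, and $G_{2,i}$ the set of letters in $G_2$ with index $i$. For $a\in G_1$ and $1\le i\le t$, put
$$F_{a,i}:=\{a\}\times G_{2,i}\times G_3\times\cdots\times G_d.$$
Let $Y_{a,i}$ be the sum of $A(x)$ over those $x\in F_{a,i}$ with $\epsilon_{x_2}=\dots=\epsilon_{x_d}=1$. Define a lumping $r$ as follows.

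- A letter $a\in G_1$ receives the symbol $T(a):=\{i:Y_{a,i}<0\}$, provided this set is nonempty.
- A letter of $G_{2,i}$ with positive sign receives the symbol $(2,i)$.
- A letter of $G_j$ with positive sign, for $j\ge3$, receives the symbol $j$.
- All other letters receive one further symbol.

This uses at most $(2^t-1)+t+(d-2)+1\le q$ symbols. The strings $(T,(2,i),3,\dots,d)$ with $i\in T$ lie in different classes, each of size $d!$. The value of $A_r$ at such a string is $\sum_{a:\,T(a)=T}Y_{a,i}$. Hence
$$\delta(A_r)\ge d!\sum_{a,i}Y_{a,i}^-.\tag{4.3}$$

Every injective string contributes to $\sum_{a,i}Y_{a,i}$ with the same probability, and no other string contributes. Since $A$ is centered, this sum has mean zero. The sum in (4.3) therefore has mean $\frac12\mathbb E\sum_{a,i}|Y_{a,i}|$.

Condition on the groups and indices. The polynomial $\sum_{x\in F_{a,i}}A(x)\epsilon_{x_2}\cdots\epsilon_{x_d}$ has second moment $\|A\|_{F_{a,i}}^2$. Splitting it by the values of $\epsilon_{x_2},\dots,\epsilon_{x_d}$ writes it as a signed sum of $2^{d-1}$ terms. Each term has the law of $Y_{a,i}$, as one sees by reversing all signs within some of the groups. By (4.2) and (4.3),
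$$\mathbb E\,\delta(A_r)\gtrsim d!\;\mathbb E\sum_{a,i}\|A\|_{F_{a,i}}.$$

A string $x\in S_d$ is covered by the sets $F_{a,i}$ with probability $d^{-d}$. Condition on this event and on the indices of its letters. Any $x'\in S_d$ in the same set has $x_1'=x_1$. There are at most $\binom{d-1}j\binom kj$ such candidates with exactly $j$ letters outside the support of $x$. Each lies in that set with probability at most $d^{-j}$. When $j=d-1$, the probability is at most $d^{-j}/t$, because the index of $x_2'$ is also prescribed.

Put $\kappa:=k/d^2$. Then $\kappa\ge1$, $t\le d\kappa$, and $\binom kjd^{-j}\le e^d\kappa^j$. The expected number of members of $S_d$ in the set covering $x$ is thus at most
$$(2e)^d\kappa^{d-2}+e^d\kappa^{d-1}/t\lesssim\kappa^{d-1}/t.$$
Lemma 4.3 gives $\mathbb E\,\delta(A_r)\gtrsim d^{-d}\sqrt t\,\kappa^{-(d-1)/2}\delta_d\gtrsim\gamma\,\delta_d$. ∎

### 4.2. Sources that resist lumping

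A single missing string in each class forces the exchangeable weight to be zero. If these strings are chosen at random, no lumping can collect many of them. Define
$$M:=\binom kd,\qquad\theta_0:=\frac1M\binom{q+d-1}{d}\log d!,\qquad\theta:=\theta_0+\frac{k\log q}{M}.$$

**Lemma 4.6.** *For every $s>0$,*
$$\rho\le\frac{d!\,\theta+e^s-1-s}{(d!-1)\,s}.$$
*The same bound holds for $\rho_0$ with $\theta_0$ in place of $\theta$. Both bounds remain true if noisy lumpings are admitted.*

*Proof.* For each of the $M$ sets $U$ of $d$ letters, independently choose a uniformly random ordering $x_U$. Let $H$ be the indicator array of these strings, and let $P$ be uniform on the other $M(d!-1)$ injective strings. Then $\lambda(P)=0$. Since $M(d!-1)P+H$ is symmetric,
$$M(d!-1)\,\delta(P_r)=\delta(-H_r)=\sum_z|z|\max_{y\in z}H_r(y)-M,\tag{4.4}$$
where $z$ ranges over the $\binom{q+d-1}d$ classes of lumped strings.

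Fix $r$ and a selection of one string $y_z$ from each class. Then
$$D:=\sum_z|z|H_r(y_z)-M=\sum_U(\xi_U-1),$$
where $\xi_U:=|z|\,\mathbf 1\{r(x_U)=y_z\}$ and $z$ is the class of $r(x_U)$. This class depends only on $U$, and $r(x_U)$ is uniform on it. The function $\psi(s):=e^s-1-s$ is convex and vanishes at zero, so
$$\log\mathbb E\,e^{s(\xi_U-1)/d!}\le\frac1{|z|}\,\psi\Big(\frac{s|z|}{d!}\Big)\le\frac{\psi(s)}{d!}.$$
By independence, $\log\mathbb E\,e^{sD/d!}\le M\psi(s)/d!$. By Jensen's inequality, the maximum of at most $e^L$ such variables $D$ has mean at most $(d!\,L+M\psi(s))/s$.

The quantity (4.4) is the maximum of $D$ over at most $e^{M\theta_0}$ selections. Maximizing also over the $q^k$ lumpings gives $L=M\theta$, so some realization of $P$ proves the bound on $\rho$. For $\rho_0$, fix a distribution $\nu$, take $L=M\theta_0$ for each $r$, and average over $r\sim\nu$ before choosing the realization of $P$.

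Finally, $P$ is supported on injective strings. By Lemma 2.2(1) and (4), $\delta(P_W)\le\mathbb E\,\delta(P_r)$ for a random lumping whose law depends only on $W$. This covers noisy lumpings. ∎

*Proof of Theorem 4.1.* For the lower bounds, let $A$ be the centered part of $P$, so that $\delta(P)=\delta(A)$ and $\delta(P_r)=\delta(A_r)$. Lemma 4.2 gives $\rho\ge\rho_0\gtrsim\alpha$. If $k<qd$, this suffices, because then $\beta\le\alpha$ and
$$\frac\gamma\alpha=\sqrt{k\log q}\,\Big(\frac k{q^2}\Big)^{d/2}\le q\sqrt d\,\Big(\frac dq\Big)^{d/2}\le d^{3/2}.$$

Suppose that $k\ge qd$, and choose $m$ with $\delta_m\ge\delta(A)/d$. Lemma 4.4 gives
$$\mathbb E\,\delta(A_r)\gtrsim(qd/k)^{d/2}d^{-d}\,\delta(A)=\beta\,\delta(A),$$
so $\rho_0\gtrsim\beta$. If $m=d$, Lemma 4.5 gives $\max_r\delta(A_r)\gtrsim\gamma\,\delta(A)$. If $m<d$, Lemma 4.4 gives the same conclusion, since
$$(qd/k)^{(d-1)/2}d^{-d}=d^{-1}(q/d)^{(d-1)/2}k^{-(d-1)/2}\ge d^{-3/2}\gamma.$$
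Hence $\rho\gtrsim\gamma$. Admitting noisy lumpings cannot decrease either ratio.

For the upper bounds, apply Lemma 4.6 with $s=\min(1,\sqrt{d!\,\theta})$. Since $\psi(s)\le s^2$ for $0\le s\le1$,
$$\rho\le4\max\big(\theta,\sqrt{\theta/d!}\big),$$
and likewise for $\rho_0$ with $\theta_0$. We have $\theta_0\lesssim\alpha$ and $\sqrt{\alpha/d!}\asymp\beta$, so $\rho_0\lesssim\alpha+\beta$. Since $M\ge(k/d)^d$, we also have $\theta-\theta_0\le d^d\gamma^2$. Therefore
$$\rho\lesssim\alpha+\beta+\gamma+d^d\gamma^2.$$
It remains to absorb the last term. If $k<qd$, then $d^d\gamma^2=(d/q)^d(k\log q)\,\alpha\le d^3\alpha$. If $k\ge qd$, then $d^d\gamma\le d^d\sqrt q\,(qd)^{-(d-1)/2}\le d^{3/2}$. ∎

We have not determined the best constant $C$ in Theorem 4.1, so the theorem says little when $d$ is large and $k/q$ is bounded. In that range, provided $q$ is large enough, the ratios can be found to first order.

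**Corollary 4.7.** *If $d\to\infty$, $q/d^2\to\infty$ and $\log(k/q)=o(\log d)$, then $\rho\sim\rho_0\sim(q/k)^d$.*

*Proof.* Lemma 4.2 gives $\rho_0\ge(1-o(1))\alpha$. Eventually $k\le qd$, so $k\log q=o(q^3)$, whereas $\binom{q+d-1}d\ge q^3/6$. Thus $\theta\sim\theta_0\sim\alpha\log d!$. Apply Lemma 4.6 with $s=\log(\alpha\,d!)\sim\log d!$ to obtain
$$\rho\le(1+o(1))\frac{\theta+\alpha}{s}=(1+o(1))\,\alpha.\qquad∎$$

Under these hypotheses, halving the alphabet retains a fraction $(1+o(1))2^{-d}$ of the unexchangeable weight in the worst case. No way of merging letters has an asymptotically better guarantee than discarding half of them at random.

## 5. The DNA alphabet

For $k=4$, Theorem 3.2 gives the following dimensions.

| Length $d$ | Centered arrays | $\mathcal B^*$ for $q=2$ | $\mathcal B^*$ for $q=3$ |
|---|---|---|---|
| 2 | 6 | 3 | 0 |
| 3 | 44 | 26 | 1 |
| 4 | 221 | 152 | 13 |

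Binary recodings can miss complete unexchangeability already for dinucleotides. By Lemma 4.2, the best three-letter recoding retains at least one sixth of the unexchangeable weight of any dinucleotide source.

For codons and $q=3$ we have $b=1$ and $b'=0$, so $\mathcal B$ is one-dimensional. The example of the introduction is therefore essentially unique. A codon source has only exchangeable three-letter lumpings precisely when it is a mixture of an exchangeable source with that example, or with its counterpart for odd permutations.

Finally, a long uniformly random string contains the subsequence $3,2,1$ with probability tending to one, so $4^{-d}\dim\mathcal B^*\to1$ for $q=2,3$. For long DNA words, a small lumped weight still certifies that the exchangeable weight is small. A lumped weight close to one, even under every recoding into two or three letters, gives no lower bound on it.
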